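# Exact Expansions and Finite Identification for the Proximal Gradient Method without Strict Complementarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linearly convergent runs of the proximal gradient method when the smooth term is analytic. If the proximal mapping is piecewise analytic and the step size satisfies $t\le 1/L$, then the iterates have a complete asymptotic expansion in terms $k^j\rho^k$. If the nonsmooth term is polyhedral up to an analytic change of coordinates and $t<1/L$, then the expansion converges and equals the iterates. Consequently, the active set becomes constant after finitely many steps, with no strict complementarity assumption. This conclusion can fail at $t=1/L$.

**Keywords:** proximal gradient method · active set identification · strict complementarity · linear convergence · Polyak-Łojasiewicz inequality

**Mathematics Subject Classification:** 90C25 · 90C30 · 65K05

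## 1 Introduction

The worst-case linear rates of the proximal gradient (PG) method are well understood. For strongly convex problems they were found in [2], and for the proximal gradient norm by Zhang and Zhang [1]. Under a Polyak-Łojasiewicz inequality they were found in [3] for $t\le1/L$. The rate of an individual run is usually explained in another way: the active set freezes, after which the method is a smooth iteration. The classical results of this kind [4–8] assume strict complementarity. This includes [7], which is the origin of the proof idea in [1]. Without that assumption, the results of [9, 10] confine the active set between two bounds, but allow it to move between them forever.

We show that strict complementarity is unnecessary for a large class of problems, including $\ell_1$-regularized logistic regression and analytic convex constraints with independent active gradients. For $t<1/L$, every linearly convergent run is eventually given *exactly* by a convergent series in the quantities $k^j\rho^k$. Hence its active set freezes. Examples show that neither the step size restriction nor analyticity can be dropped.

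For a single analytic map, such series go back to Poincaré and Dulac; see also [14] for gradient descent. The difficulty here is that the map may switch infinitely often among several analytic pieces. We remove the terms of the series one at a time, as in [15]. We control the switching by a rescaled potential, in the spirit of the control functions of Kurdyka, Mostowski and Parusiński [11]. Non-oscillation of continuous-time gradient trajectories was proved recently in [12, 13]; those results are not used here.

We do not treat sublinear convergence. For group norms, and for the nuclear norm with at most one degenerate singular value, we obtain the expansion but not exact identification.

## 2 Notations and preliminaries

### 2.1 Notations and definitions

The letters $c,C,\delta$ denote positive constants that may change from line to line. Estimates are meant for large integers $k$ or large real $s$. A quantity is *negligible* if it is $O(e^{-\delta s})$ for some $\delta>0$. It is *flat* if this holds for every $\delta>0$.

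A *series* is a formal sum
$$\hat x(s)=x^*+\sum_{\rho\in\Lambda}p_\rho(s)\rho^s,$$
where the $p_\rho$ are polynomials and $\Lambda$ is a multiplicative semigroup generated by finitely many $\rho_1,\dots,\rho_r\in(0,1)$. We call $\rho$ the *base* of a term.

A sequence has *expansion* $\hat x$ if, for every $\varepsilon>0$, it differs from a finite truncation of $\hat x(k)$ by $O(\varepsilon^k)$. A series is *convergent* if it is obtained by substituting finitely many monomials $s^b\rho_j^s$ into a power series that converges near the origin. We use the following elementary facts.

- **(E1)** Expansions and convergent series are preserved by shifts of the index and by analytic maps.
- **(E2)** A real sequence with a nonzero expansion is equivalent to $ak^j\rho^k$, with $a\ne0$ and $0<\rho\le1$. So a sequence that vanishes infinitely often can only have the zero expansion. By absolute convergence, the sum of a convergent series with zero expansion is identically zero.
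- **(S)** Let $\psi$ be continuous on an interval. If $\psi$ is everywhere within $e$ of one of $m$ functions that each vary by at most $e$, then $\psi$ varies by at most $3me$. If, on a half-line, $\psi$ is everywhere within a negligible distance of one of finitely many polynomials, then a single polynomial works for all large $s$.

Both parts of (S) follow from connectedness.

### 2.2 The proximal gradient algorithm

We minimize $\varphi=f+g$ on $\mathbb R^n$, where $\nabla f$ is $L$-Lipschitz and $g$ is proper, closed and convex. The function $f$ need not be convex. The PG method is
$$x_{k+1}=\mathbf{prox}_{tg}(x_k-t\nabla f(x_k))=x_k-t\,\mathcal G_t(x_k).$$
Recall that $\mathbf{prox}_{tg}=\nabla\Psi$, where
$$\Psi(y)=\max_x\{\langle y,x\rangle-\tfrac12\|x\|^2-tg(x)\}$$
is convex with a $1$-Lipschitz gradient. When $x_k\to x^*$, we write
$$y^*=x^*-t\nabla f(x^*),\qquad M=I-t\nabla^2f(x^*).$$
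Thus $M\succeq0$ if $t\le1/L$, and $M\succ0$ if $t<1/L$.

**Definition 2.1.** The function $\Psi$ is *piecewise analytic* at $y^*$ if there are analytic functions $\Psi_1,\dots,\Psi_m$ on a ball around $y^*$ such that, at each point of the ball, $(\Psi,\nabla\Psi)=(\Psi_i,\nabla\Psi_i)$ for some $i$.

**Definition 2.2.** The function $g$ is *analytically polyhedral* at $x^*$ if $g=g_0+h\circ\Phi$ near $x^*$, where $g_0$ is analytic, $\Phi$ is an analytic local diffeomorphism, and $h$ is a polyhedral convex function, possibly extended-valued.

Definition 2.2 covers every polyhedral $g$. It also covers the indicator function of $\{x:c_i(x)\le0,\ i=1,\dots,m\}$ when the $c_i$ are convex and analytic and their active gradients are linearly independent. Indeed, one completes the active $c_i$ to a coordinate system.

Definition 2.1 is weaker, by Lemma 2.1 below. It also covers $g=\lambda\sum_B\|x_B\|$ with disjoint blocks, for which $\Psi=\frac12\sum_B(\|y_B\|-t\lambda)_+^2$. Likewise it covers $\lambda$ times the nuclear norm when at most one singular value of $y^*$ equals $t\lambda$.

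### 2.3 Four lemmas

Write a polyhedral $h$ as a maximum of affine functions on a polyhedron. Listing the possible sets of active functions and constraints gives
$$\operatorname{gph}\partial h=\bigcup_{\ell}F_\ell\times N_\ell,\tag{1}$$
a finite union of products of polyhedra. The function $h$ is affine on each $F_\ell$. Monotonicity of $\partial h$ gives $(F_\ell-F_\ell)\perp(N_\ell-N_\ell)$.

**Lemma 2.1.** *If $g$ is analytically polyhedral at $x^*=\mathbf{prox}_{tg}(y^*)$, then $\Psi$ is piecewise analytic at $y^*$.*

*Proof.* With $x=\Phi^{-1}(\xi)$, put
$$Y(\xi,\sigma)=x+t\nabla g_0(x)+tD\Phi(x)^T\sigma.$$
By the chain rule, $x=\mathbf{prox}_{tg}(Y(\xi,\sigma))$ if and only if $\sigma\in\partial h(\xi)$. So the restriction of $Y$ to $\operatorname{gph}\partial h$ has a Lipschitz inverse near $y^*$.

Let $Z_\ell$ be the set of points that this inverse sends into $F_\ell\times N_\ell$. These closed sets cover a ball around $y^*$. After shrinking the ball, we may discard those that miss $y^*$. We may also discard those with $\dim(F_\ell\times N_\ell)<n$, since they have measure zero.

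For each remaining $\ell$, the dimension is $n$. The derivative of $Y$ along $\operatorname{aff}(F_\ell\times N_\ell)$ is bounded below at nearby relative interior points, and hence at the preimage of $y^*$. By the inverse function theorem, $\mathbf{prox}_{tg}$ agrees on $Z_\ell$ with an analytic map. Since $h$ is affine on $F_\ell$, the function $\Psi$ agrees there with an analytic function. The gradients also agree, because $Z_\ell$ is locally the closure of its interior. ∎

**Lemma 2.2.** *Let $\tau_k\equiv1$ or $\tau_k=1/k$. Call a sequence small if it is $O(e^{-\delta k})$ in the first case, or $O(k^{-\delta})$ in the second. Suppose that $(E_k)$ is bounded, $\gamma_k\ge0$, $K\subset\mathbb R$ is finite, $e_k\ge 0$ is small, and*
$$E_{k+1}\le E_k-c\tau_k\gamma_k^2+\tau_ke_k,\qquad \operatorname{dist}(E_k,K)\le C\gamma_k^2+e_k.\tag{2}$$
*Then $\sum_{j\ge k}\tau_j\gamma_j^2$ and $\sum_{j\ge k}\tau_j\gamma_j$ are small.*

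*Proof.* The sequence $\tilde E_k=E_k+\sum_{j\ge k}\tau_je_j$ decreases to a limit $\kappa$, and
$$c\sum_{j\ge k}\tau_j\gamma_j^2\le\tilde E_k-\kappa.$$
Hence $\liminf\gamma_k=0$ and $\kappa\in K$. For large $k$ we have $\operatorname{dist}(E_k,K)=|E_k-\kappa|$, so
$$\tilde E_{k+1}-\kappa\le(1-c\tau_k)(\tilde E_k-\kappa)+\tau_ke_k'$$
with $e_k'$ small. By induction, $\tilde E_k-\kappa$ is small. This proves the first claim. The second follows termwise if $\tau_k\equiv1$, and by the Cauchy-Schwarz inequality on dyadic blocks if $\tau_k=1/k$. ∎

The next lemma is the main tool. It concerns gradient descent on a nonconvex, piecewise quadratic function whose pieces move polynomially in time.

**Lemma 2.3.** *Let $V$ be $C^1$ on $\Omega=\{(s,\zeta):s\ge s_0,\ \|\zeta\|\le e^{\delta_0s}\}$, and let $\nabla$ denote the gradient in $\zeta$. Assume the following.*

*(a) $\nabla V(s,\cdot)$ is Lipschitz uniformly in $s$, and $\frac12\|\cdot\|^2-V(s,\cdot)$ is convex.*

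*(b) There are finitely many functions*
$$Q_i(s,\zeta)=\alpha_i(s)+\langle\beta_i(s),\zeta\rangle+\tfrac12\langle H_i\zeta,\zeta\rangle,$$
*with $\alpha_i,\beta_i$ polynomial and $H_i$ symmetric, such that each point of $\Omega$ has an active index $i$. This means that $V-Q_i$ and its first partial derivatives are negligible at that point, with uniform constants.*

*If $\|\zeta_k\|\le e^{o(k)}$ and $\zeta_{k+1}-\zeta_k+\nabla V(k,\zeta_k)$ is negligible, then $\zeta_k-p(k)$ is negligible for some polynomial $p$.*

*Proof.* Put $r_k=\nabla V(k,\zeta_k)$. By (a),
$$V(k,\zeta_{k+1})\le V(k,\zeta_k)-\tfrac12\|r_k\|^2+\text{negligible}.\tag{3}$$

**Step 1: polynomial growth.** Put $V_k=V(k,\zeta_k)$. Since $|\langle H_i\zeta,\zeta\rangle|\le C\|H_i\zeta\|^2$, assumption (b) gives an integer $N$ with
$$|V|\le C\|\nabla V\|^2+Cs^N(1+\|\zeta\|),\qquad|\partial_sV|\le Cs^N(1+\|\zeta\|).$$
Together with (3), this yields
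$$c\|r_k\|^2+c|V_k|\le V_k-V_{k+1}+Ck^N\Big(1+\sum_{j\le k}\|r_j\|\Big).$$
Multiply by $e^{-\varepsilon k}$ and sum. All sums converge, because $\|\zeta_k\|\le e^{o(k)}$.

The terms $V_k-V_{k+1}$ contribute at most $C+(e^\varepsilon-1)\sum e^{-\varepsilon k}|V_k|$. For small $\varepsilon$, the last sum is absorbed on the left. Moreover,
$$\sum_{k\ge j}k^Ne^{-\varepsilon k}\le C\varepsilon^{-N-1}e^{-3\varepsilon j/4}.$$
By Cauchy-Schwarz, $A_\varepsilon=\sum e^{-\varepsilon k}\|r_k\|^2$ therefore satisfies
$$A_\varepsilon\le C\varepsilon^{-N-1}\big(1+\varepsilon^{-1/2}A_\varepsilon^{1/2}\big).$$
So $A_\varepsilon\le C\varepsilon^{-2N-3}$. Taking $\varepsilon=1/k$ shows that $r_k$ grows at most polynomially.

Hence the *order*
$$d=\inf\Big\{a\in\mathbb R:\sum_{k\le j<2k}\|\zeta_{j+1}-\zeta_j\|^2=O(k^{2a-1})\Big\}$$
is less than $+\infty$. With $d_+=\max\{d,0\}$, Cauchy-Schwarz gives $\|\zeta_k\|\le k^{d_++o(1)}$.

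**Step 2: the relevant pieces.** By (S), $(V,\nabla V)(s,0)$ agrees up to a negligible error with one fixed pair $(\alpha_0,\beta_0)$. Since $\|\beta_0(k)\|\le\|r_k\|+C\|\zeta_k\|+1$, we have $\deg\beta_0\le d_+$.

Fix $\varepsilon\in(0,\frac14)$ such that $(d_+,d_++\varepsilon]$ contains no integer. Consider an index $i$ that is active at a point with $s$ large and $\|\zeta\|\le s^{d_++\varepsilon}$. By (a), $\|\beta_i(s)\|\le Cs^{d_++\varepsilon}$, so $\deg\beta_i\le d_+$. If $d\le0$, we also have $|\alpha_i(s)-\alpha_0(s)|\le Cs^{2\varepsilon}$, so $\alpha_i-\alpha_0$ is constant.

Only these indices occur below. Completing the square, write
$$Q_i=\tilde\alpha_i(s)+\langle q_i(s),\zeta\rangle+\tfrac12\langle H_i(\zeta-z_i(s)),\zeta-z_i(s)\rangle,$$
where $q_i(s)\in\ker H_i$ and $z_i(s)\in\operatorname{ran}H_i$ are polynomials of degree at most $d_+$.

**Step 3: the case $d\le0$.** Here $q_i$, $z_i$ and $\tilde\alpha_i-\alpha_0$ are constant, so $\partial_s(V-\alpha_0)$ is negligible. Since $r_k\to0$, the index active at $(k,\zeta_k)$ has $q_i=0$ for large $k$.

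Therefore $E_k=V_k-\alpha_0(k)$ is bounded and satisfies (2), with $\tau_k=1$, $\gamma_k=\|r_k\|$ and $K=\{\tilde\alpha_i-\alpha_0\}$. By Lemma 2.2, $\zeta_k$ is constant up to a negligible error.

**Step 4: the case $d>0$.** We show that $d$ is an integer and that subtracting a monomial lowers the order. In this step, *small* means $O(k^{-\delta})$. Put
$$u_k=k^{-d}\zeta_k,\qquad W(s,u)=s^{1-2d}V(s,s^du)+\tfrac d2\|u\|^2,\qquad\gamma_k=\|\nabla W(k,u_k)\|.$$
Then $\|u_k\|\le k^{o(1)}$. Let $R_k$ denote any quantity of size $O(k^{-\delta}(1+\gamma_k^2))$. The recursion becomes
$$u_{k+1}-u_k=-\frac{1+O(1/k)}k\nabla W(k,u_k)+O(k^{-2+o(1)}).\tag{4}$$
The function $W(k,\cdot)$ has curvature at most $k+d$ and an $O(k)$-Lipschitz gradient. Hence
$$W(k,u_{k+1})-W(k,u_k)\le-\frac{\gamma_k^2}{3k}+k^{-2},\tag{5}$$
and the left side of (5) is $R_k$.

Next we estimate $W$ at $(k,u_k)$ and at the points $(s,u_{k+1})$ with $k\le s\le k+1$. At all these points,
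$$\gamma:=\|\nabla W\|\le C\gamma_k+\text{small}.$$
For $s=k$ this follows from (4). For other $s$, write $\nabla W=sG+du$, where $G=s^{-d}\nabla V(s,s^du)$. Each function $s^{-d}\beta_i(s)+H_iu$ varies by $O(k^{-1-\delta})$ on $[k,k+1]$. By (S), so does $G$, and the bound follows.

If $i$ is active, then up to negligible errors in the value and the first derivatives,
$$W=a_i+\langle b_i,u\rangle+\tfrac s2\langle H_i(u-\hat z_i),u-\hat z_i\rangle+\tfrac d2\|u\|^2.$$
Here $a_i=s^{1-2d}\tilde\alpha_i$, $b_i=s^{1-d}q_i$, and $\hat z_i=s^{-d}z_i$ is bounded. These functions are finite sums of real powers of $s$. If such a sum $\psi$ is bounded, then $\psi-\psi(\infty)$ and $s\psi'$ are small. Otherwise it grows like a positive power, and $s\psi'=O(\|\psi\|)$.

Since $b_i\perp\operatorname{ran}H_i$, we have
$$\|b_i\|+s\|H_i(u-\hat z_i)\|\le C(\gamma+\|u\|)+\text{negligible}.$$
In particular, if $b_i$ is unbounded, then $\gamma\ge c\|b_i\|\ge k^\delta$, so $\|b_i\|\|u\|=R_k$. In both cases we obtain
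$$s\,\partial_s(W-a_i)=R_k,\qquad|W-a_i|\le k^{o(1)}+R_k.\tag{6}$$

There are also constants $\kappa_i$ and vectors $\bar u_i$ such that
$$|W-a_i-\kappa_i|\le C\gamma^2+\text{small},\qquad\|u-\bar u_i\|\le C\gamma+\text{small}.\tag{7}$$
If $b_i$ is unbounded, take both to be zero. Otherwise, split $u=u'+u''$ along $\ker H_i\oplus\operatorname{ran}H_i$. Up to negligible errors,
$$\|b_i+du'\|\le\gamma,\qquad\|u''-\hat z_i\|\le C(\gamma+\|u\|)/s.$$
Completing the square in $u'$ gives (7) with
$$\bar u_i=\hat z_i(\infty)-\frac{b_i(\infty)}d,\qquad\kappa_i=\frac d2\|\hat z_i(\infty)\|^2-\frac{\|b_i(\infty)\|^2}{2d}.$$
Note that $\bar u_i=0$ unless $d$ is an integer.

By the definition of $d$, every dyadic block contains a $k$ with $\gamma_k\le k^{o(1)}$. Fix an index $j$ that is active at infinitely many of these points $(k,u_k)$. Put $D=W-a_j$ and $E_k=D(k,u_k)$. By (6),
$$|E_k|\le k^{o(1)}\quad\text{along an infinite subsequence}.\tag{8}$$

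Choose $\theta\in(0,1)$ such that every unbounded difference $a_i-a_j$ eventually exceeds $s^{2\theta}$ in absolute value. Let $K$ consist of the numbers $\kappa_i+\lim(a_i-a_j)$, taken over the bounded differences.

If the active index $i$ has $a_i-a_j$ bounded, then $s\partial_sD=R_k$. Otherwise, (6) gives
$$s^{2\theta}\le|a_i-a_j|\le|D|+k^{o(1)}+R_k.\tag{9}$$
So in all cases $|s\partial_sD|\le C|D|+R_k$. By Gronwall's inequality, $|D(s,u_{k+1})|\le2|E_k|+R_k$ on $[k,k+1]$. Combining this with (5) gives
$$E_{k+1}\le E_k+C(|E_k|+1)/k.\tag{10}$$

Suppose now that $|E_k|\le k^\theta$. Whenever (9) occurs, it then forces $|a_i-a_j|=R_k$ and $\gamma_k^2\ge k^{2\theta}$. Thus $s\partial_sD=R_k$ throughout $[k,k+1]$. By (5) and (7),
$$\text{both inequalities in (2) hold with }\tau_k=1/k\text{ whenever }|E_k|\le k^\theta.\tag{11}$$

We claim that $(E_k)$ is bounded. For the upper bound, start from a large $k_1$ with $|E_{k_1}|\le k_1^\theta/2$, which exists by (8). By (11), the increases made while $|E_k|\le k^\theta$ add up to less than $1$. By (10), $E_k<-k^\theta$ implies $E_{k+1}<0$. So $E_k\le k_1^\theta/2+1$ for all $k\ge k_1$.

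For the lower bound, fix a large constant $A$. If $-k^\theta\le E_k\le-A$, then (11) gives
$$-E_{k+1}\ge(1+c/k)(-E_k)$$
for a fixed $c\in(0,\theta)$. If $E_k<-k^\theta$, then (10) gives $-E_{k+1}\ge k^\theta/2$. So $E_{k_2}\le-A$ for one large $k_2$ would imply $-E_k\ge A(k/k_2)^c$ for all $k\ge k_2$. This contradicts (8), and the claim follows.

Lemma 2.2 now applies. Together with (4), it shows that $u_k=u_\infty+\text{small}$. By (7), $u_\infty$ is one of the $\bar u_i$. The increments of $\zeta_k-k^du_\infty$ are at most $Ck^{d-1}(\gamma_k+\text{small})$, so this sequence has order less than $d$. Hence $u_\infty\ne0$, and $d$ is an integer.

Finally, with $p(s)=s^du_\infty$, the sequence $\zeta_k-p(k)$ satisfies the hypotheses of the lemma for the function
$$V(s,\zeta+p(s))+\langle p(s+1)-p(s),\zeta\rangle$$
and a smaller $\delta_0$. Positive orders are integers, so after finitely many repetitions we reach Step 3. ∎

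**Lemma 2.4.** *Let $B$ be analytic near $0$, with $B(0)=0$. If a series with zero constant term formally satisfies $\hat\xi(s)=B(\hat\xi(s+1))$, then it is convergent.*

*Proof.* Given $D>0$ and $s_0\ge2D$, consider the series $\sum c_{a,\rho}s^a\rho^s$ with $\rho\in\Lambda$, $a\le D\log(1/\rho)$, and finite norm
$$\sum|c_{a,\rho}|s_0^a\rho^{s_0}.$$
They form a Banach algebra. The shift $s\mapsto s+1$, denoted by a superscript $+$, multiplies the norm of a term by at most $\rho(1+1/s_0)^a\le\sqrt\rho$.

The power series of $B$ acts on vectors over this algebra. It is $\Lambda_0$-Lipschitz on a ball of radius $r_0$, where $r_0$ and $\Lambda_0\ge\|DB(0)\|$ depend only on $B$.

Choose $\varepsilon\in(0,1)$ with $\Lambda_0\sqrt\varepsilon\le\frac12$. Let $P$ be the finite part of $\hat\xi$ with bases greater than $\varepsilon$. Choose $D$ so that $P$ lies in the algebra, and then $s_0$ so that $(\Lambda_0+1)\|P\|\le r_0/4$. The map
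$$U\mapsto B(P^++U^+)-P$$
preserves the series with bases at most $\varepsilon$. It is a $\frac12$-contraction of the ball of radius $r_0/2$ in that subspace, so it has a fixed point $U$.

Suppose that $P+U\ne\hat\xi$. The leading term $p(s)\rho^s$ of the difference then satisfies $p(s)=\rho\,DB(0)p(s+1)$ with $\rho\le\varepsilon$. This is impossible, since $\rho\|DB(0)\|<1$. So $\hat\xi$ has finite norm.

Each monomial of $\hat\xi$ is a product of factors $s^b\rho_j^s$ with $b\le\lceil D\max_j\log(1/\rho_j)\rceil$. The resulting power series converges absolutely at the values that these factors take at $s_0$. ∎

## 3 Main results and implications

### 3.1 Main results

The first theorem needs only Definition 2.1.

**Theorem 3.1.** *Let the PG iterates satisfy $\|x_k-x^*\|=O(q^k)$ for some $q<1$. Assume that $f$ is analytic near $x^*$, that $\Psi$ is piecewise analytic at $y^*$, and that $M\succeq0$. Then $(x_k)$ has an expansion*
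$$x^*+\sum_{\rho\in\Lambda}p_\rho(k)\rho^k.$$
*If some $p_\rho$ is nonzero, then the one with the largest base is constant.*

*Proof.* Let $P(s)$ be $x^*$ plus finitely many terms, each a polynomial times a decaying exponential. Put
$$\rho=\limsup\|x_k-P(k)\|^{1/k}<1,$$
and suppose that $\rho>0$. We claim that $\zeta_k=\rho^{-k}(x_k-P(k))$ is a polynomial up to a negligible error.

Put $S=M^{1/2}$, $\eta_k=S\zeta_k$ and $Y(s)=P(s)-t\nabla f(P(s))$. Define
$$Z(s,\eta)=\rho^{-s-1}\big[\nabla\Psi(Y(s)+\rho^sS\eta)-P(s+1)\big],$$
$$V(s,\eta)=\tfrac12\|\eta\|^2-\rho^{-2s-1}\big[\Psi(Y(s)+\rho^sS\eta)-\Psi(Y(s))-\rho^s\langle P(s+1),S\eta\rangle\big].$$
Then $\nabla V=\eta-SZ$. Since
$$x_k-t\nabla f(x_k)=Y(k)+\rho^k(M\zeta_k+\text{negligible}),$$
we have, up to negligible errors,
$$\zeta_{k+1}=Z(k,\eta_k),\qquad\eta_{k+1}=\eta_k-\nabla V(k,\eta_k).$$
Assumption (a) of Lemma 2.3 holds because $\Psi$ is convex with a Lipschitz gradient.

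To check (b), fix a point $(s,\eta)$. Let $\Psi_i$ be the piece at $Y(s)+\rho^sS\eta$, and let $\Psi_j$ be the piece at $Y(s)$. Put
$$A_{ij}(s)=-\rho^{-2s-1}(\Psi_i-\Psi_j)(Y(s)),\qquad B_i(s)=\rho^{-s-1}\big[\nabla\Psi_i(Y(s))-P(s+1)\big].$$
For small $\delta_0$, Taylor's formula gives
$$Z=B_i(s)+\rho^{-1}\nabla^2\Psi_i(y^*)S\eta+\text{negligible},$$
$$V=A_{ij}(s)-\langle SB_i(s),\eta\rangle+\tfrac12\big\langle(I-\rho^{-1}S\nabla^2\Psi_i(y^*)S)\eta,\eta\big\rangle+\text{negligible}.$$
The second formula also holds for first derivatives. Indeed, the remainder and its first derivatives are $O\big((\|Y-y^*\|+\|Y'\|+\rho^s)(1+\|\eta\|)^3\big)$.

Each $A_{ij}$ and $B_i$ is a finite sum of polynomials times exponentials, plus an error that is negligible together with its derivative. So there is a $\delta_1>0$ such that each of them is of one of two kinds: a polynomial plus such an error, or a function of norm at least $e^{\delta_1s}$ for all large $s$.

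The function $Z(s,0)$ is continuous, equals some $B_j(s)$ at each $s$, and is at most $e^{o(k)}$ at the integers. It is therefore polynomially bounded. Since $V(s,0)=0$, it follows that $Z$ and $V$ are $O(e^{2\delta_0s})$ on $\Omega$. For $\delta_0<\delta_1/3$, coefficients of the second kind thus cannot occur at points of $\Omega$ with large $s$. This proves (b).

By Lemma 2.3, $\eta_k$ is a polynomial $\tilde p(k)$ up to a negligible error. Applying (S) to $Z(s,\tilde p(s))$ gives
$$\zeta_k=p(k)+\text{negligible}$$
for a polynomial $p$. It is nonzero by the definition of $\rho$. This proves the claim.

Start with $P=x^*$ and repeatedly replace $P$ by $P+p(s)\rho^s$. The bases decrease strictly. If we reach $\rho=0$, the remainder is flat and the expansion is finite. It remains to show that the bases lie in a finitely generated semigroup.

Fix $i$ such that $x_{k+1}=T(x_k)$ infinitely often, where $T(x)=\nabla\Psi_i(x-t\nabla f(x))$. After a term with base $\rho$ has been added, $P(k+1)-T(P(k))$ is $O(\nu^k)$ along these $k$, for some $\nu<\rho$. By (E2), its term with base $\rho$ vanishes. Unless $\rho$ is a product of earlier bases, this says that
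$$\rho\,p(s+1)=\nabla^2\Psi_i(y^*)Mp(s).\tag{12}$$
In that case $\rho$ is an eigenvalue of $\nabla^2\Psi_i(y^*)M$. So all bases lie in the semigroup generated by the eigenvalues of this matrix in $(0,1)$. They can accumulate only at $0$, and we obtain the expansion.

The first term satisfies (12). Diagonalizing the symmetric matrix $S\nabla^2\Psi_i(y^*)S$ shows that $Sp$ is constant. Then $p$ is constant by (12). ∎

An expansion says nothing about flat remainders, and these could still switch a constraint on and off. The second theorem rules them out.

**Theorem 3.2.** *Let the PG iterates satisfy $\|x_k-x^*\|=O(q^k)$ for some $q<1$. Assume that $f$ is analytic near $x^*$, that $g$ is analytically polyhedral at $x^*$, and that $M\succ0$, which holds for $t<1/L$. Then the expansion of $(x_k)$ is convergent, and*
$$x_k=x^*+\sum_{\rho\in\Lambda}p_\rho(k)\rho^k\qquad\text{for all large }k.$$

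*Proof.* Put $\xi_k=\Phi(x_k)$ and $\xi^*=\Phi(x^*)$. The optimality condition for the PG step is
$$\sigma_{k+1}:=\Sigma(\xi_k,\xi_{k+1})\in\partial h(\xi_{k+1}),$$
where, with $x=\Phi^{-1}(\xi)$ and $x'=\Phi^{-1}(\xi')$,
$$\Sigma(\xi,\xi')=t^{-1}D\Phi(x')^{-T}\big(x-t\nabla f(x)-x'-t\nabla g_0(x')\big).$$
This map is analytic. Its derivative in the first argument at $(\xi^*,\xi^*)$ is
$$J=t^{-1}D\Phi(x^*)^{-T}MD\Phi(x^*)^{-1}\succ0.$$
By Lemma 2.1, Theorem 3.1 and (E1), the sequences $\xi_k$ and $\sigma_k$ have expansions $\hat\xi$ and $\hat\sigma$.

*Convergence.* Some product $F\times N$ in (1) contains $(\xi_k,\sigma_k)$ infinitely often. By (E2), $\hat\xi$ formally lies in $\operatorname{aff}F$ and $\hat\sigma$ formally lies in $\operatorname{aff}N$. Let $\Pi$ be the orthogonal projection onto the span of $F-F$. Since $N-N$ is orthogonal to this span,
$$\Pi\big[\Sigma(\hat\xi(s),\hat\xi(s+1))-\Sigma(\xi^*,\xi^*)\big]=0.$$
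Because $J\succ0$, the implicit function theorem solves this equation on $\operatorname{aff}F$ for the first argument. Thus $\hat\xi(s)=B(\hat\xi(s+1))$ with $B$ analytic. By Lemma 2.4, $\hat\xi$ is convergent.

Let $\Xi_k$ be its sum at $s=k$. Put
$$\bar\sigma_k=\Sigma(\Xi_{k-1},\Xi_k),\qquad w_k=\xi_k-\Xi_k.$$
Both $w_k$ and $\sigma_k-\bar\sigma_k$ are flat.

*Vanishing of the remainder.* Let $a\ge0$ be one of the finitely many affine inequalities describing the sets $F_\ell$. By (E2), $a(\Xi_k)$ is either identically zero or of constant sign with $|a(\Xi_k)|\ge e^{-Ck}$. The same holds for the inequalities describing the sets $N_\ell$, evaluated at $\bar\sigma_k$.

Let $k$ be large, and choose $\ell$ with $(\xi_k,\sigma_k)\in F_\ell\times N_\ell$. By flatness, no inequality of $F_\ell$ is negative along $\Xi$, and no inequality of $N_\ell$ is negative along $\bar\sigma$. In particular, $\bar\sigma_{k+1}\in N_\ell$.

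We also have $\Xi_{k+1}+w_k\in F_\ell$. Indeed, if $a(\Xi)\equiv0$, then $a(\Xi_{k+1}+w_k)=a(\xi_k)\ge0$. Otherwise the slack $a(\Xi_{k+1})$ dominates $w_k$.

So $\bar\sigma_{k+1}\in\partial h(\Xi_{k+1}+w_k)$, while $\sigma_{k+1}\in\partial h(\Xi_{k+1}+w_{k+1})$. By monotonicity,
$$0\le\langle\sigma_{k+1}-\bar\sigma_{k+1},\,w_{k+1}-w_k\rangle=\big\langle Jw_k+o(\|w_k\|)+O(\|w_{k+1}\|),\ w_{k+1}-w_k\big\rangle.$$
Since $J\succ0$, this forces $\|w_{k+1}\|\ge c\|w_k\|$ for all large $k$. A flat sequence with this property is eventually zero. ∎

### 3.2 Implications

**Corollary 3.1.** *Under the assumptions of Theorem 3.2, let $Z\subset\mathbb R^n\times\mathbb R^n$ be any semialgebraic or subanalytic set. Then either $(x_k,x_{k+1})\in Z$ for all large $k$, or $(x_k,x_{k+1})\notin Z$ for all large $k$. In particular, the sign pattern of $x_k$, the set of active constraints and the set of active pieces of $g$ are eventually constant.*

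*Proof.* The real field with restricted analytic functions and the exponential is o-minimal [16]. That is, every subset of $\mathbb R$ definable in this structure is a finite union of points and intervals. Bounded subanalytic sets are definable in it. So is the sum $X(s)$ of a convergent series, for large $s$. Apply o-minimality to the set $\{s:(X(s),X(s+1))\in Z\}$. ∎

**Remark 3.1.** Under strict complementarity, the identified active set is that of $x^*$ [5–7]. In general it need not be, and it may depend on the starting point. For example, take $f(x)=x^2/2$ on $x\ge0$ with $t<1$. The constraint is always active if $x_0=0$, and never active if $x_0>0$.

Next we return to the convex setting of [1], where linear convergence can be verified in advance.

**Corollary 3.2.** *Let $f$ be convex and analytic, let $0<t<1/L$, and let $x_k$ converge to a minimizer $x^*$ at which $g$ is analytically polyhedral. Assume that, for some $\eta>0$,*
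$$\tfrac12\operatorname{dist}(0,\partial\varphi(x))^2\ge\eta\,(\varphi(x)-\min\varphi)\tag{13}$$
*whenever $(x,\varphi(x))$ is near $(x^*,\min\varphi)$. Then the conclusions of Theorem 3.2 and Corollary 3.1 hold. Unless the method terminates, there is a $\rho\in(0,1)$ such that, up to negligible errors,*
$$\frac{\|\mathcal G_t(x_{k+1})\|}{\|\mathcal G_t(x_k)\|}=\rho,\qquad\frac{\|x_k-x^*\|}{\|\mathcal G_t(x_k)\|}=\frac t{1-\rho}.$$
*If $g$ is polyhedral, then $\rho=1-t\lambda$, where $\lambda$ is an eigenvalue of the restriction of $\nabla^2f(x^*)$ to the identified face.*

*Proof.* By [1], $\operatorname{dist}(0,\partial\varphi(x_{k+1}))\le\|\mathcal G_t(x_k)\|$. The descent lemma and (13) then give
$$\varphi(x_k)-\varphi(x_{k+1})\ge\tfrac t2\|\mathcal G_t(x_k)\|^2\ge\eta t\,(\varphi(x_{k+1})-\min\varphi).$$
So the steps decay geometrically, and Theorem 3.2 applies.

If the method does not terminate, then $x_k-x^*=\rho^k(u+\text{negligible})$ with $u\ne0$. The two ratios follow from $t\mathcal G_t(x_k)=x_k-x_{k+1}$.

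For polyhedral $g$, let $\Pi$ be the projection onto the subspace parallel to the identified face. Then $\Pi u=u$, and $\Pi(x_k-x_{k+1}-t\nabla f(x_k))$ is eventually constant. Its term with base $\rho$ gives $(1-\rho)u=t\Pi\nabla^2f(x^*)u$. ∎

**Remark 3.2.** Condition (13) follows from strong convexity, and also from the generalized Polyak-Łojasiewicz inequality of [1]. It holds for $f(x)=\ell(Ax)$ and polyhedral $g$ when $\ell$ is $C^2$ and strongly convex on compact sets [17]. Hence, for every $\ell_1$-regularized logistic regression problem and every starting point, the support of the iterates freezes when $t<1/L$.

**Remark 3.3.** For the group norm, Theorem 3.1 and (E2) give a weaker statement. Each block is either flat, or eventually nonzero with squared norm equivalent to some $ak^j\rho^k$.

### 3.3 Sharpness

In each of the following examples, $f$ is strongly convex, $g$ is analytically polyhedral, and the iterates converge linearly. Nevertheless, one constraint is active at every second iteration.

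**Example 3.1 ($t=1/L$).** Write $x=(r,u,v,w)$, $z=(u,v,w)$ and $q=v-ru/2+rw/4$. Take $t=1$ and
$$f=\tfrac12\|x\|^2-\Theta,\qquad\Theta=\tfrac14(r^2+q^2)+\|z\|^4.$$
Let $g=\frac12\|x\|^2+|v-ru|$ on the part of a small ball around $0$ where $w\ge0$, and let $g=+\infty$ elsewhere. Then $g$ is convex, because both functions $\frac12\|x\|^2\pm(v-ru)$ are. It is analytically polyhedral at $0$, with $\Phi=(r,u,v-ru,w)$.

Near $0$, the second derivative of $\Theta$ in a direction $(\dot r,\dot z)$ is at least
$$\tfrac12\dot r^2+q\,\dot r\,(\dot w/4-\dot u/2)+4\|z\|^2\|\dot z\|^2\ge0,$$
since $|q|\le2\|z\|$. Also $\nabla^2\Theta(0)=\operatorname{diag}(\frac12,0,\frac12,0)$. So $f$ is a polynomial that is strongly convex on $\operatorname{dom}g$, with $L=1$ there.

Put $p=u/2+w/4$, and consider the region
$$0<r\le r_0,\quad v=ru,\quad w\ge0,\quad0<|p|\le r^2,\quad|u|+|w|\le10|p|.$$
In this region $q=rp$, and the forward step is
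$$y=\nabla\Theta(x)=\big(r/2,\ -r^2p/4,\ rp/2,\ r^2p/8\big)+O(r^4|p|)+O(r^5)e_1.$$
Let $x^+=\mathbf{prox}_g(y)$ and $\theta=y_v-2v^+$. Since $|\theta|<1$, the optimality conditions are
$$v^+=r^+u^+,\quad2r^+=y_r+\theta u^+,\quad2u^+=y_u+\theta r^+,\quad2w^+=\max\{y_w,0\}.$$
The proximal mapping is nonexpansive and sends $y_re_1$ to $y_re_1/2$, so $u^+=O(r|p|)$. Therefore, up to factors $1+O(r)$,
$$r^+=\frac r4,\qquad u^+=-\frac{r^2p}{16},\qquad w^+=\frac{r^2\max\{p,0\}}{16}.$$
Up to such a factor, $p^+=-r^2p/64$ if $p>0$, and $p^+=-r^2p/32$ if $p<0$.

For small $r_0$, the region is thus invariant and $p$ changes sign at every step. So $w_k$ is alternately zero and positive. Theorem 3.1 applies to this example, and the oscillation lies entirely in the flat remainder.

**Example 3.2 ($1/L<t<2/L$).** On the half-plane where the second coordinate is nonnegative, take
$$f(x)=\frac1{2t}\langle(I-M)x,x\rangle,\qquad M=\varepsilon\begin{pmatrix}-1&1\\1&0\end{pmatrix},\qquad0<\varepsilon<\frac{\sqrt5-1}2.$$
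Then $tL=1+\varepsilon(1+\sqrt5)/2$ takes every value in $(1,2)$. The iterates are
$$(1,0)\mapsto(-\varepsilon,\varepsilon)\mapsto(2\varepsilon^2,0)\mapsto\cdots.$$

**Example 3.3 ($f$ of class $C^\infty$).** Let $\psi$ be a smooth, compactly supported function that equals $(-1)^k2^{-\lfloor k/2\rfloor^2}$ near $2^{-k}$ for every $k\ge0$. It exists because these values decay faster than every power of $2^{-k}$. Let $\chi$ be smooth and compactly supported, with $\chi(w)=w$ on $[-1,1]$.

On $w\ge0$, take $t=\frac12$ and
$$f(r,w)=\tfrac12(r^2+w^2)-\varepsilon\chi(w)\psi(r).$$
For small $\varepsilon>0$, the function $f$ is strongly convex and $t<1/L$. Starting from $(1,0)$, we get $r_k=2^{-k}$ and
$$w_{k+1}=\tfrac12\max\{w_k+\varepsilon\psi(r_k),0\}.$$
Hence $w_k=0$ exactly when $k$ is even.

## References

1. X. Zhang, H. Zhang. A new exact worst-case linear convergence rate of the proximal gradient method. arXiv:1902.09181 (2019).
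2. A. B. Taylor, J. M. Hendrickx, F. Glineur. Exact worst-case convergence rates of the proximal gradient method for composite convex minimization. J. Optim. Theory Appl. 178 (2018).
3. D. Cortild, L. Ketels. Exact worst-case rates for (proximal) gradient descent under a Polyak-Łojasiewicz inequality. arXiv:2612.26582 (2026).
4. J. V. Burke, J. J. Moré. On the identification of active constraints. SIAM J. Numer. Anal. 25 (1988).
5. W. L. Hare, A. S. Lewis. Identifying active constraints via partial smoothness and prox-regularity. J. Convex Anal. 11 (2004).
6. J. Liang, J. Fadili, G. Peyré. Activity identification and local linear convergence of forward-backward-type methods. SIAM J. Optim. 27 (2017).
7. J. Nutini, M. Schmidt, W. Hare. "Active-set complexity" of proximal gradient: how long does it take to find the sparsity pattern? Optim. Lett. 13 (2019).
8. S. Tao, D. Boley, S. Zhang. Local linear convergence of ISTA and FISTA on the LASSO problem. SIAM J. Optim. 26 (2016).
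9. J. Fadili, J. Malick, G. Peyré. Sensitivity analysis for mirror-stratifiable convex functions. SIAM J. Optim. 28 (2018).
10. G. Garrigos, L. Rosasco, S. Villa. Thresholding gradient methods in Hilbert spaces: support identification and linear convergence. arXiv:1712.00357 (2017).
11. K. Kurdyka, T. Mostowski, A. Parusiński. Proof of the gradient conjecture of R. Thom. Ann. of Math. 152 (2000).
12. Non-oscillation of real analytic gradient trajectories. arXiv:2612.21513 (2026).
13. Non-oscillation of gradient trajectories for definable potentials. arXiv:2612.33902 (2026).
14. P. Bégout, J. Bolte, T. Mariotti, F. Silva. Gradient extremals, talwegs, valleys, and directional alignment for generic gradient descent. arXiv:2604.11213 (2026).
15. C. Foias, J.-C. Saut. Linearization and normal form of the Navier-Stokes equations with potential forces. Ann. Inst. H. Poincaré Anal. Non Linéaire 4 (1987).
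16. L. van den Dries, C. Miller. On the real exponential field with restricted analytic functions. Israel J. Math. 85 (1994).
17. G. Li, T. K. Pong. Calculus of the exponent of Kurdyka-Łojasiewicz inequality and its applications to linear convergence of first-order methods. Found. Comput. Math. 18 (2018).
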